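# MANIFOLD FITTING IN HIGH INTRINSIC DIMENSION: A SHARP THRESHOLD FOR POLYNOMIAL MODELS

Claude

*Autonomous unpublished manuscript*

We study how to fit a closed manifold that is the image of the unit sphere of $\mathbb R^d$ under an unknown polynomial map of degree $k$ into $\mathbb R^D$. The latent coordinates are unobserved, their density is unknown, and the data carry Gaussian noise. For a map with random coefficients and any fixed positive noise level, we prove that there is a threshold at $D=d^{k/2}$. Above it, the whole map can be recovered to any inverse polynomial accuracy, with sample size and running time polynomial in $d$. Below it, polynomially many observations do not allow any estimator to find even one point near the manifold. Both statements are unconditional. In particular, the quadratic model is the only nonlinear one of this family that can be fitted in an ambient dimension nearly linear in $d$.

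*MSC2020 subject classifications:* Primary 62R30; secondary 62C20, 68Q32.

*Keywords and phrases:* Manifold fitting, quadratic approximation, method of moments, curse of dimensionality.

## 1. Introduction

Data with many coordinates are often generated by far fewer factors, and manifold fitting tries to recover the set that these factors trace out. The usual procedure chooses an origin near the data, estimates a tangent space there, and fits a simple surface to the neighboring observations.

The manuscript *Manifold fitting and projection via quadratic approximation*, cited below as MFP, takes this surface to be quadratic. In dimension $d$, this lowers the number of patches needed for accuracy $\eta$ from $\eta^{-d/2}$ to $\eta^{-d/3}$. MFP also observes that a patch of degree $k$ has only about $d^k$ coefficients per coordinate. So the number of patches is exponential in $d$, while the size of one patch is polynomial.

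This contrast raises a question. Suppose a single polynomial describes the entire manifold. Can it be fitted from polynomially many noisy observations? Local methods cannot decide this, because such a sample has no neighbors. In the model below, even the noiseless observations are pairwise almost orthogonal. We show that the answer depends on the ambient dimension, and we find the exact exponent at which it changes.

### 1.1. Fitting Model

Let $\mathbb S$ be the unit sphere of $\mathbb R^d$, with uniform probability measure $\omega$. Let $P:\mathbb R^d\to\mathbb R^D$ be a homogeneous polynomial map of degree $k\ge2$, and put $\mathcal M=P(\mathbb S)$. We observe independent copies $y_1,\dots,y_n$ of

$$y=x+\sigma g,\qquad x=P(\tau),\qquad \tau\sim p\,d\omega,\qquad g\sim N(0,I_D), \tag{1}$$

where $g$ is independent of $\tau$. The numbers $k,d,\sigma$ are known. The map $P$ and the density $p$ are unknown, and $p$ need not be smooth.

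We call $P$ *random* if its coordinates are $P_i(u)=D^{-1/2}\langle W_i,u^{\otimes k}\rangle$, where the $W_i$ are independent standard Gaussian elements of the space of symmetric $k$-tensors. For $D\ge d^{1+\varepsilon}$, the set $\mathcal M$ is then, with high probability, a closed manifold of dimension $d-1$. Its diameter is of order one, and its curvature is bounded independently of $d$.

### 1.2. Main Result

**THEOREM 1.1.** *Fix $k\ge2$, $0<\varepsilon\le1$ and $a,b\ge1$. Let $P$ be random and let $d\to\infty$.*

*(i) Suppose $d^{k/2+\varepsilon}\le D\le d^b$ and $0\le\sigma\le d^b$. There are a constant $C=C(k,\varepsilon,a,b)$ and an algorithm using $d^C$ observations and $d^C$ arithmetic operations with the following property. For all $P$ in a set of probability $1-o(1)$ and all densities with $d^{-b}\le p\le d^b$, its output $\hat P$ satisfies*

$$\min_{O\in O(d)}\ \sup_{u\in\mathbb S}|\hat P(u)-P(Ou)|\le d^{-a} \tag{2}$$

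*with probability $1-O(1/d)$. In particular, the Hausdorff distance between $\hat P(\mathbb S)$ and $\mathcal M$ is then at most $d^{-a}$.*

*(ii) Suppose $d^{1+\varepsilon}\le D\le d^{k/2-\varepsilon}$ and $\sigma\ge d^{-\varepsilon/12}$. There are densities $p=p_P$ with values in $[1/2,2]$ such that every estimator $\hat z\in\mathbb R^D$ based on at most $d^a$ observations satisfies*

$$\Pr\{\operatorname{dist}(\hat z,\mathcal M)\le1/2\}\to0 .$$

*Here the probability is over both $P$ and the data.*

REMARK. Every fixed $\sigma>0$ is covered by both parts. The noise then has length about $\sigma\sqrt D$, far larger than the diameter of $\mathcal M$.

REMARK. For $k=2$, the range in (ii) is empty and (i) needs only $D\ge d^{1+\varepsilon}$. Randomness can also be dropped in this case. The algorithm succeeds for every quadratic map satisfying the near-isometry condition (R1) of Section 3.3.

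### 1.3. Manifold Parameterization

Like MFP, we write $\mathcal M$ near an origin $x$ as a graph over its tangent space. The proof of (i) has three steps.

1. Above the threshold, $\mathcal M$ has very accurate *approximate* equations of bounded degree. A least squares problem finds them from the moments of the data. This gives the Taylor coefficients of the graph as polynomial functions of the origin.
2. The Taylor coefficients at one origin determine the global map $P$, up to a rotation of the latent space. We give an explicit iteration that extracts it.
3. The noise prevents us from ever seeing an origin. We therefore run the iteration with the origin as a formal variable, and integrate rotation invariant quantities over it.

## 2. Related work

### 2.1. Manifold Approximation by Local Methods

Fefferman et al. (2018), Aamari and Levrard (2019) and Li and Yao (2026) fit general smooth manifolds under small noise. Fefferman et al. (2023) allow large noise. Their sample sizes are at least exponential in the intrinsic dimension. Under fixed Gaussian noise, Genovese et al. (2012) show that the nonparametric rate is logarithmic.

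### 2.2. Manifold Approximation by Global Polynomials

Zhai, Chen and Sun (2023) fit a quadratic map together with the latent coordinates, and give conditions for convergence to stationary points. Soh and Chandrasekaran (2019) learn linear images of low-rank matrices. They prove local convergence and leave initialization open.

The closest global result is due to Chen et al. (2022). For a specified rotation invariant latent law, they learn smoothed quadratic maps in polynomial time when $D$ is at least of order $d^2$, up to logarithms. For higher degrees they require $k$ to be odd and the coordinate tensors to have bounded rank. Their smoothed coefficients are more general than ours in one respect, since they may be centered at an arbitrary map.

Finding equations from moment matrices is an established idea (Livni et al., 2013; Li et al., 2023; González-Sanz et al., 2025). When $D\le d^{k-\varepsilon}$, however, counting dimensions gives no exact equation of bounded degree for $\mathcal M$. Lo and Khoo (2024) use moments to recover curves under large noise.

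We borrow three further ideas. The matrix (5) below is the unfolding estimator of tensor PCA (Richard and Montanari, 2014; Ben Arous, Huang and Huang, 2023). The principle that moments govern sample size under large noise is central to orbit recovery (Bandeira et al., 2023). Moment matching by duality is a standard device for lower bounds (Diakonikolas et al., 2021). Our last step also resembles Chen et al. (2022), in using traces of matrix products to identify a rotation.

### 2.3. Difference

Theorem 1.1 goes beyond these works in four respects.

1. It covers every degree, with no rank restriction on the coefficients.
2. For quadratic maps, it lowers the ambient dimension from $d^2$ to $d^{1+\varepsilon}$.
3. It allows an unknown rough density together with noise of any polynomial size.
4. Its condition on $D$ is necessary in the exponent, even with unlimited computation.

The exponent $C$ is large, and we do not claim that the algorithm is practical. We leave open the window $D=d^{k/2+o(1)}$. Part (ii) uses the freedom to choose $p$ and says nothing about uniform sampling.

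## 3. Preliminary: Tensor Operation

Throughout, $d$ is large, $D\le d^b$, and $\delta=d^{-\varepsilon/3}$. Constants may depend on $k,\varepsilon,b$ and on the accuracy exponents, degrees and iteration counts fixed in an argument. They never depend on $d,D,P,p$ or $\tau$. *Polynomially bounded* means at most $d^C$. We write $|\cdot|$ for the Euclidean norm of an array and $\|\cdot\|$ for the operator norm of a multilinear map.

### 3.1. Multiplication

We identify $P$ with its symmetric multilinear form $P(u_1,\dots,u_k)$. This is an array with one *ambient* index and $k$ *latent* indices. For $y\in\mathbb R^D$, put $P^*y=\sum_i y_iP_i$.

A *contraction* of $P$ is an array obtained from a bounded number of copies of $P$ by pairing all latent indices and summing over each pair. The ambient indices remain free. If $K$ is a matrix with $KK^T=I_d$, then $P$ and $P\circ K$ have the same contractions.

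### 3.2. Differentiation

For a smooth germ $F$ at a point $u_0$, put

$$[F]_r=\max_{0\le j\le r}\|\nabla^jF(u_0)\|.$$

By the chain rule, composition of germs is Lipschitz in this norm on bounded sets. So is inversion, provided the first derivative has a bounded inverse. The constants do not depend on the dimensions.

Spherical harmonics of degree $\ell$ have Laplace eigenvalue $-\ell(\ell+d-2)$. Hence every polynomial $q$ of bounded degree satisfies, in $L^2=L^2(\omega)$,

$$\|\Delta_{\mathbb S}q\|_{L^2}\le d^2\|q\|_{L^2},\qquad \|\nabla_{\mathbb S}q\|_{L^2}\le d\,\|q\|_{L^2}. \tag{3}$$

It matters below that these exponents do not depend on the degree.

### 3.3. Regular Maps

The first condition we need is

$$|\langle P(u),P(v)\rangle-\langle u,v\rangle^k|\le\delta\qquad(u,v\in\mathbb S). \tag{R1}$$

By polarization, it implies $\|P\|=O(1)$ and, for unit vectors,

$$\langle P(u_1,\dots,u_k),P(v_1,\dots,v_k)\rangle=\frac1{k!}\sum_{\pi\in S_k}\prod_i\langle u_i,v_{\pi(i)}\rangle+O(\delta). \tag{4}$$

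In particular, $\nabla P(\tau)^T\nabla P(\tau)=kI+k(k-1)\tau\tau^T+O(\delta)$. So $P$ is injective on small caps of fixed radius, and by (R1) it can identify only antipodal points. Write

$$J=\nabla P(\tau)(I-\tau\tau^T),\qquad \Pi=JJ^+,$$

where $J^+$ is the pseudoinverse. Then $\|J^+\|\le1$, and $\Pi$ is the orthogonal projection onto the tangent space $T_\tau$ of $\mathcal M$ at $P(\tau)$.

For $k=2$, put $Z(y)=P^*y$. For $k\ge3$, define the symmetric $d\times d$ matrix $Z(y)$ by

$$v^TZ(y)v=|(P^*y)(v,\cdot,\dots,\cdot)|^2-\frac{\nu}{D}|y|^2|v|^2,\qquad \nu=\frac1d\binom{d+k-1}{k}. \tag{5}$$

We call $P$ *regular* if it satisfies (R1) and

$$\|Z(P(u))-uu^T\|\le\delta\qquad(u\in\mathbb S). \tag{R2}$$

For $k=2$, the two conditions coincide.

**LEMMA 3.1.** *A random $P$ satisfies (R1) with probability $1-o(1)$ if $D\ge d^{1+\varepsilon}$. It is regular with probability $1-o(1)$ if $D\ge d^{k/2+\varepsilon}$.*

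The proof is in Appendix A.1. In Sections 4–6, $P$ is any regular map and $d^{-b}\le p\le d^b$.

## 4. Fitting the Local Model from Moments

### 4.1. Learnable Functions

Let $g'$ be an independent standard Gaussian vector. For a multi-index $\alpha$, the polynomial $E_{g'}(y+\sqrt{-1}\,\sigma g')^\alpha$ is an unbiased estimator of $Ex^\alpha$. Its variance is at most $C(1+\sigma)^{2|\alpha|}$. By Chebyshev's inequality, for each fixed $m$, polynomially many observations give all moments of $x$ of order at most $m$ within $d^{-m}$, with probability at least $1-1/d$. We use the data in no other way.

**DEFINITION 4.1.** Let $h=h_P(\tau)$ be a polynomially bounded function on $\mathbb S$, whose values are arrays of polynomial size. We call $h$ *learnable* if for every $a$ there are a constant $m$ and a polynomial time algorithm with the following property. Given the moments of $x$ of order at most $m$ within $d^{-m}$, it returns a polynomial $\hat h$ on $\mathbb R^D$, of bounded degree and with polynomially bounded coefficients, such that

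$$\|\hat h\circ P-h\|_{L^2}\le d^{-a}.$$

The algorithm must not depend on $P$ or $p$.

**LEMMA 4.2.**

*(a) A known polynomial map of bounded degree, with polynomially many polynomially bounded coefficients, sends learnable functions to learnable functions.*

*(b) If for every $a$ the function $h$ is uniformly within $d^{-a}$ of a learnable function, then $h$ is learnable.*

*(c) If a learnable function does not depend on $\tau$, its value can be computed within $d^{-a}$ for every $a$.*

PROOF. For (a), linear maps are immediate, so it suffices to treat tensor products. Omitting composition with $P$, we have

$$\hat h_1\otimes\hat h_2-h_1\otimes h_2=(\hat h_1-h_1)\otimes h_2+\hat h_1\otimes(\hat h_2-h_2).$$

First choose $\hat h_1$ to make the first term small. It is polynomially bounded on $\mathcal M$, so we can then choose $\hat h_2$ to make the second term small. Part (b) follows from the definition. For (c), compute $E\hat h(x)$ from sufficiently accurate moments and use $p\le d^b$. □

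### 4.2. Approximate Equations

**LEMMA 4.3.** *For every $a$ there are polynomial maps $f:\mathbb R^D\to\mathbb R^D$ and $H:\mathbb R^D\to\mathrm{Sym}_d$, of bounded degree and with polynomially bounded coefficients, such that at every $x=P(\tau)$,*

$$|f(x)|+|\nabla f(x)-(I-\Pi)|+|H(x)-\tau\tau^T|\le d^{-a}.$$

*The coefficients of $H$ are formed from copies of $P$ and $I_d$ by index summations and linear combinations, through a formula that does not depend on $P$.*

The proof is in Appendix A.2. The map $f$ is built from the unknown $P$. We use it only to bound the value of a least squares problem.

### 4.3. Tangent Spaces by Least Squares

**THEOREM 4.4.** *The projection $\Pi$ is learnable.*

PROOF. Let $\eta=d^{-a}$ and $\Lambda=d^{2b+4}/\eta$. For a polynomial map $f$ of bounded degree, define

$$\mathcal J(f)=\Lambda E|f(x)|^2+E|\nabla f(x)-I|^2-(d-1). \tag{6}$$

This is a quadratic function of the coefficients of $f$, determined by the moments of $x$. Since $\Pi$ has rank $d-1$,

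$$\mathcal J(f)=\Lambda E|f|^2+E|\nabla f-(I-\Pi)|^2-2E\operatorname{tr}(\nabla f\,\Pi).$$

We have $\nabla f\,\Pi=\nabla_{\mathbb S}(f\circ P)J^+$. So (3) and the bounds on $p$ give

$$2|E\operatorname{tr}(\nabla f\,\Pi)|\le2d^{b+2}(E|f|^2)^{1/2}\le\Lambda E|f|^2+\eta .$$

Therefore

$$\mathcal J(f)\ge E|\nabla f-(I-\Pi)|^2-\eta. \tag{7}$$

Write $|f|_c$ for the Euclidean norm of the coefficients. Lemma 4.3 supplies a bounded degree $\ell$, a polynomially bounded number $\rho$, and a map $f_*$ of degree at most $\ell$ with $\mathcal J(f_*)\le\eta$ and $|f_*|_c\le\rho$. Take moments so accurate that the estimated version of (6) satisfies, in degree at most $\ell$,

$$|\hat{\mathcal J}(f)-\mathcal J(f)|\le\tfrac12\eta\,(1+\rho^{-2}|f|_c^2).$$

Let $\hat f$ minimize the strictly convex quadratic $\hat{\mathcal J}(f)+\eta\rho^{-2}|f|_c^2$. Its value at $f_*$ is at most $3\eta$. By (7),

$$E|\nabla\hat f-(I-\Pi)|^2+\tfrac12\eta\rho^{-2}|\hat f|_c^2\le\tfrac92\eta .$$

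Thus $\hat\Pi=I-\nabla\hat f$ has polynomially bounded coefficients and squared $L^2$ error at most $5d^b\eta$. Since $a$ is arbitrary, the result follows. □

### 4.4. Higher-Order Terms

Let $\Gamma_\tau$ be the graph parameterization of $\mathcal M$ at $x=P(\tau)$. It is the germ at $0\in T_\tau$ determined by

$$\Gamma_\tau(z)\in\mathcal M,\qquad\Gamma_\tau(0)=x,\qquad \Pi(\Gamma_\tau(z)-x)=z .$$

Its quadratic Taylor polynomial is the model of MFP.

**THEOREM 4.5.** *Every Taylor coefficient of $z\mapsto\Gamma_\tau(\Pi z)$ at $0$ is a learnable function of $\tau$.*

PROOF. For a smooth function $h$ on $\mathbb S$, put $\mathsf Dh=(\nabla_{\mathbb S}h)J^+$. Suppose $h$ is learnable and its derivatives of each order are polynomially bounded. We claim that $\mathsf Dh$ has the same two properties.

The derivative bounds hold because $J^+=(J^TJ+\tau\tau^T)^{-1}J^T$, and the matrix being inverted has a bounded inverse. For learnability, let $q=\hat h\circ P-h$. By (3),

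$$\|\nabla_{\mathbb S}q\|_{L^2}^2\le\|q\|_{L^2}\|\Delta_{\mathbb S}q\|_{L^2}\le\|q\|_{L^2}\big\{d^2(\|h\|_{L^2}+1)+\|\Delta_{\mathbb S}h\|_{L^2}\big\}.$$

The last factor does not depend on the accuracy of $\hat h$. So $\mathsf D(\hat h\circ P)=\nabla\hat h\,\Pi$ approximates $\mathsf Dh$ to any inverse polynomial accuracy. Having fixed $\hat h$, replace $\Pi$ by a sufficiently accurate $\hat\Pi$. This proves the claim.

It follows that $\mathsf D^jx$ is learnable for every $j$. Start at $\tau$, flow for unit time along the vector field $J^+z$ on $\mathbb S$, and let $X(z)$ be the image of the endpoint under $P$. The Taylor series of $X$ is $\sum_j(\mathsf D^jx)(z,\dots,z)/j!$. On $T_\tau$,

$$\Gamma_\tau=X\circ\{\Pi(X-x)\}^{-1}.$$

The germ being inverted has first derivative equal to the identity. The Taylor coefficients of its inverse are therefore polynomials in its own coefficients. Apply Lemma 4.2(a). □

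## 5. Manifold Fitting via Nonlinear Reparameterization

A local parameterization of $\mathcal M$ has the form $P\circ\phi$, where $\phi$ is an unknown nonlinear map. In this section we remove the nonlinear part of $\phi$.

### 5.1. Initial Parameterization

Fix $\tau$. Let $V=\mathbb R\oplus T_\tau\subset\mathbb R^{1+D}$, a space of dimension $d$. Write its points as $u=(s,z)$, and take all germs on $V$ at $u_0=(1,0)$. Define

$$F_0(u)=|u|^k\,\Gamma_\tau\big(\sqrt k\,s^{k-1}z/|u|^k\big). \tag{8}$$

For a germ $e$, let $\mathcal Ne$ be $e$ minus its first order Taylor polynomial at $u_0$.

**LEMMA 5.1.** *We have $F_0=P\circ\phi$ with $|\phi(u)|=|u|$ and $\phi=L\circ(\mathrm{id}+e_0)$. Here $L:V\to\mathbb R^d$ is linear, $L^TL=I+O(\delta)$, $\mathcal Ne_0=e_0$, and $[e_0]_r=O(\delta)$ for every $r$.*

PROOF. Write $\Gamma_\tau=P\circ\gamma$, where $\gamma$ takes values in $\mathbb S$ and $\gamma(0)=\tau$. Put

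$$\phi(u)=|u|\,\gamma\big(\sqrt k\,s^{k-1}z/|u|^k\big).$$

Then $F_0=P\circ\phi$ and $|\phi(u)|=|u|$.

Let $U:\tau^\perp\to T_\tau$ be the isometry in the polar decomposition of $J$, so that $U=J/\sqrt k+O(\delta)$. Parameterize the sphere by $\theta(w)=(1-|w|^2)^{1/2}\tau+w$ for $w\perp\tau$. By (4),

$$U^T\{P(\theta(w))-P(\tau)\}=\sqrt k\,(1-|w|^2)^{(k-1)/2}w+O(\delta)$$

in every norm $[\cdot]_r$ at $w=0$. The left side and the main term both vanish at $0$, so their inverses also differ by $O(\delta)$.

The inverse of the left side determines $\gamma$. Using the inverse of the main term instead would turn $\phi$ into the linear isometry $(s,z)\mapsto s\tau+U^Tz$. Hence $\phi$ is within $O(\delta)$ of this isometry in every $[\cdot]_r$.

Take $L=\nabla\phi(u_0)$ and $e_0=L^{-1}\phi-\mathrm{id}$. Since $\phi$ is homogeneous of degree one, $Lu_0=\phi(u_0)$, and so $\mathcal Ne_0=e_0$. □

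### 5.2. Removing the Nonlinear Part

Let $\xi_1,\dots,\xi_{k-1}$ be independent and uniform on an orthonormal basis of $V$. For a homogeneous map $Q:V\to\mathbb R^D$ of degree $k$ and a germ $F:V\to\mathbb R^D$, define the germ $\mathcal T_QF:V\to V$ by

$$\langle\mathcal T_QF(u),w\rangle=E_\xi\big\langle\partial_{\xi_1}\cdots\partial_{\xi_{k-1}}F(u),\ Q(\xi_1,\dots,\xi_{k-1},w)\big\rangle .$$

Each average is a normalized trace, so the choice of basis is immaterial. Clearly $[\mathcal T_QF]_r\le\|Q\|\,[F]_{r+k-1}$. For a germ $e:V\to V$, put

$$\operatorname{dv}e=\frac1d\operatorname{div}e,\qquad \mathcal Se=e-\frac{k-1}{k}(\operatorname{dv}e)\,u .$$

The next lemma is the key step. It reads a small change of coordinates off the change it causes in the map.

**LEMMA 5.2.** *Let $R:V\to\mathbb R^D$ be homogeneous of degree $k$ and satisfy (4). For every germ $e:V\to V$,*

$$[\mathcal S\mathcal T_R(\nabla R\;e)-e]_r\le C\delta\,[e]_{r+k}.$$

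PROOF. We have $\nabla R\;e=kR(u,\dots,u,e)$. For $A\subset\{1,\dots,k-1\}$, let $\partial_A$ be the product of the $\partial_{\xi_i}$ with $i\in A$. By the product rule,

$$\partial_{\xi_1}\cdots\partial_{\xi_{k-1}}(\nabla R\;e)=\sum_A\frac{k!}{|A|!}\,R\big((\xi_j)_{j\notin A},\underbrace{u,\dots,u}_{|A|},\partial_Ae\big).$$

Take the inner product with $R(\xi_1,\dots,\xi_{k-1},w)$ for a unit vector $w$, and expand by (4). The remainder in (4) is a multilinear form of norm $O(\delta)$. It contributes $O(\delta[e]_{r+k})$ in $[\cdot]_{r+1}$.

Each main term matches the arguments on the left with those on the right. Suppose it contains a factor $\langle\xi_i,\xi_j\rangle$ with $i\ne j$, or $\langle\xi_j,w\rangle$, or $\langle u,\xi_i\rangle$. Then it contributes $O(d^{-1/2}[e]_{r+k})$, because $E|\langle\xi_i,v\rangle|\le d^{-1/2}|v|$ for fixed $v$. Differentiating in $u$ preserves this bound, since it can only replace $u$ in that factor by another fixed vector.

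In every other matching, each $\xi_j$ on the left is matched with itself, and each copy of $u$ is matched with $w$. This forces $|A|\le1$. The empty set contributes $\langle e,w\rangle$. The set $\{i\}$ contributes

$$E\langle\partial_{\xi_i}e,\xi_i\rangle\,\langle u,w\rangle=(\operatorname{dv}e)\langle u,w\rangle .$$

Since $d^{-1/2}\le\delta$, we obtain, in $[\cdot]_{r+1}$,

$$\mathcal T_R(\nabla R\;e)=e+(k-1)(\operatorname{dv}e)\,u+O(\delta[e]_{r+k}).$$

Finally, $\operatorname{dv}(cu)=c+d^{-1}\langle\nabla c,u\rangle$ for a scalar germ $c$. So $\operatorname{dv}$ of the main term is $k\operatorname{dv}e+O(d^{-1}[e]_{r+2})$ in $[\cdot]_r$. Applying $\mathcal S$ gives the result. □

Starting from $F_0$ and $\psi_0=\mathrm{id}$, repeat

$$\begin{aligned}Q_t&=\tfrac1{k!}\nabla^kF_t(u_0),& \hat e_t&=\mathcal N\mathcal S\mathcal T_{Q_t}F_t,\\ F_{t+1}&=F_t\circ(\mathrm{id}-\hat e_t),\qquad&\psi_{t+1}&=\psi_t\circ(\mathrm{id}-\hat e_t).\end{aligned} \tag{9}$$

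**THEOREM 5.3.** *There are $d\times(1+D)$ matrices $K_\tau$ with $K_\tau K_\tau^T=I_d$ such that the tensor $P\circ K_\tau$ is a learnable function of $\tau$. Consequently, every contraction of $P$ can be computed within $d^{-a}$, for every $a$.*

PROOF. Put $R=P\circ L$, which satisfies (4) by Lemma 5.1. Define $e_t$ by $\phi\circ\psi_t=L\circ(\mathrm{id}+e_t)$. Then $F_t=R\circ(\mathrm{id}+e_t)$ and $\mathcal Ne_t=e_t$. We prove by induction that

$$[e_t]_r=O(\delta^{t+1})\quad\text{for every }r. \tag{10}$$

The case $t=0$ is Lemma 5.1. Given (10), we have, in every germ norm,

$$F_t-R=\nabla R\;e_t+O(\delta^{2t+2}),\qquad Q_t=R+O(\delta^{t+1}).$$

The germ $\mathcal S\mathcal T_{Q_t}R$ is linear, so $\mathcal N$ annihilates it. Lemma 5.2 now gives

$$\hat e_t=\mathcal N\mathcal S\mathcal T_{Q_t}(F_t-R)=e_t+O(\delta^{t+2}).$$

Hence $e_{t+1}=e_t\circ(\mathrm{id}-\hat e_t)-\hat e_t=O(\delta^{t+2})$, which proves (10).

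Next we correct $L$ to an isometry. Since $\phi$ preserves norms, $|\psi_t(u)|^2=|L(u+e_t(u))|^2$. Thus

$$M_t:=\tfrac12\nabla^2|\psi_t|^2(u_0)=L^TL+O(\delta^{t+1}).$$

Let $q_t$ be the Taylor polynomial of degree $t$ of $\lambda^{-1/2}$ at $1$. Let $K_\tau=L(L^TL)^{-1/2}$, extended by zero on $V^\perp$. Then $K_\tau K_\tau^T=I_d$ and, uniformly in $\tau$,

$$Q_t\circ q_t(M_t)=P\circ K_\tau+O(\delta^{t+1}). \tag{11}$$

Represent each multilinear map on $V$ as an array on $\mathbb R^{1+D}$ that vanishes on $V^\perp$. The identity of $V$ becomes $1\oplus\Pi$, and traces over $V$ become ordinary traces. So no basis of $V$ is needed.

For fixed $t$, the left side of (11) is then a known polynomial of bounded degree in $\Pi$ and finitely many Taylor coefficients of $\Gamma_\tau$, with polynomially bounded coefficients. It is learnable by Theorems 4.4 and 4.5 and Lemma 4.2(a). Passing from operator norm to Euclidean norm in (11) costs a power of $d$ that does not depend on $t$. Lemma 4.2(b) therefore shows that $P\circ K_\tau$ is learnable.

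Its contractions are learnable, and they equal those of $P$ for every $\tau$. Apply Lemma 4.2(c). □

### 5.3. Recovering the Map without an Origin

**THEOREM 5.4.** *From polynomially many sufficiently accurate contractions of $P$, a randomized polynomial time algorithm finds $\hat P$ satisfying (2), with probability $1-O(1/d)$.*

PROOF. We first assume that the contractions are exact.

*Step 1: coordinates on symmetric matrices.* Take $H(y)=\sum_\alpha y^\alpha H_\alpha$ from Lemma 4.3 with accuracy $d^{-2}$. If $X$ is symmetric and $|X|=1$, some $\tau$ has $|\tau^TX\tau|\ge d^{-1/2}$. For this $\tau$ we get $|\langle H(P(\tau)),X\rangle|\ge d^{-1/2}/2$, and so

$$\sum_\alpha\langle H_\alpha,X\rangle^2\ge c/d .$$

Thus the $H_\alpha$ span $\mathrm{Sym}_d$, and the nonzero eigenvalues of their Gram matrix are at least $c/d$. The entries of this Gram matrix are known linear combinations of contractions and constants. Diagonalizing it expresses an orthonormal basis $(B_i)$ of $\mathrm{Sym}_d$ as known linear combinations of the $H_\alpha$.

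We do not know the entries of the $B_i$. However, for matrices given by their coordinates in this basis, we can compute any complete contraction of a bounded number of them with copies of $P$.

*Step 2: a rank one projection.* Draw $G=\sum_i\zeta_iB_i$ with independent standard Gaussian $\zeta_i$. Let $\lambda_1>\lambda_2>\cdots$ be its eigenvalues, and let $v$ be a top unit eigenvector. The operator $X\mapsto GX+XG$ has the known matrix $2\operatorname{tr}(B_iGB_j)$. Its top eigenvector is $\pm vv^T$, with spectral gap $\lambda_1-\lambda_2$. The trace fixes the sign, so we obtain the coordinates of $X_1=vv^T$.

The joint density of the eigenvalues is proportional to $\prod_{i<j}|\lambda_i-\lambda_j|\,e^{-\sum_i\lambda_i^2/2}$. Given the others, the density of $\lambda_1$ on $(\lambda_2,\infty)$ is an increasing function times $e^{-\lambda_1^2/2}$. If $|\lambda_2|\le d$, this last factor varies by at most $e^2$ on $[\lambda_2,\lambda_2+1/d]$. Since $\Pr(\|G\|>d)=O(1/d)$, it follows that

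$$\Pr(\lambda_1-\lambda_2\le d^{-2})=O(1/d).$$

*Step 3: a latent basis.* The operator $X\mapsto X_1X+XX_1$ has eigenvalues $2,1,0$. Its eigenspace for $1$ is $\{wv^T+vw^T:w\perp v\}$. Choose an orthogonal basis $X_2,\dots,X_d$ of this space with $|X_i|=\sqrt2$. The vectors $w_i=X_iv$, $1\le i\le d$, form an orthonormal basis of $\mathbb R^d$, and $X_iX_1=w_iv^T$.

Joining two copies of $P$ through $k$ such products gives

$$P(w_{i_1},\dots,w_{i_k})\,P(v)^T. \tag{12}$$

Taking all indices equal to $1$ determines $P(v)$ up to sign. For even $k$, contracting one copy of $P$ with $k/2$ copies of $X_1$ fixes the sign. For odd $k$, the sign can be absorbed into $O$. Since $|P(v)|\ge1/2$, formula (12) yields $P\circ O$ for an orthogonal matrix $O$.

*Step 4: accuracy.* We used a bounded number of contractions, divisions, square roots and spectral projections. All sizes are polynomially bounded. All divisors, and all gaps separating the eigenspaces used, are at least inverse polynomial. By the Davis–Kahan theorem, each computed orthonormal basis is close to some orthonormal basis of the exact eigenspace.

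In Step 1, a Gram matrix error $\eta$ gives $\langle B_i,B_j\rangle=\mathbf 1\{i=j\}+O(d^C\eta)$. So the computed $B_i$ are close to an exact orthonormal basis, which does not depend on $\zeta$. An input error $\eta$ therefore causes an output error at most $d^C\eta$, with $C$ independent of $\eta$. □

## 6. Algorithm: Fitting by Repeated Reparameterization

The local procedure works with polynomials in a formal origin $x$.

A1. Estimate the moments of $x$ as in Section 4.1.

A2. Minimize the penalized estimate of (6), and set $\hat\Pi=I-\nabla\hat f$. Repeat this at each accuracy that the later steps require.

A3. Differentiate along $\hat\Pi$ to obtain the Taylor coefficients of the graph.

A4. Form (8), run (9) a bounded number of times, and normalize as in (11).

The global procedure removes the origin.

B1. Form the required contractions of the result, and integrate them using the estimated moments.

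B2. Find a rank one projection and a latent basis as in Theorem 5.4.

B3. Read off $\hat P$ from (12).

PROOF OF THEOREM 1.1(i). By Lemma 3.1, $P$ is regular with probability $1-o(1)$. For regular $P$, Theorems 5.3 and 5.4 give (2) from moments of bounded order and inverse polynomial accuracy. Section 4.1 supplies these moments from polynomially many observations. □

## 7. Higher-degree obstruction

Below the threshold, a slight change in the sampling density erases the manifold from all moments of bounded order.

**LEMMA 7.1.** *Fix $m$, and let $P$ be random with $D\le d^{k/2-\varepsilon}$. With probability $1-o(1)$, there is a density $p$ with values in $[1/2,2]$ under which $P(\tau)$ has the same moments as $N(0,I_D/D)$ up to order $m$.*

PROOF. Let $\gamma_D$ be the standard Gaussian measure on $\mathbb R^D$, with orthonormal Hermite polynomials $h_\alpha$. Write $E_\omega q=\int q(\sqrt D\,P(\tau))\,d\omega$. For fixed $\tau,\tau'$, the vectors $\sqrt DP(\tau)$ and $\sqrt DP(\tau')$ are standard Gaussian, with cross covariance $\langle\tau,\tau'\rangle^kI$. Therefore

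$$E_P(E_\omega h_\alpha)^2=\iint\langle\tau,\tau'\rangle^{k|\alpha|}\,d\omega\,d\omega\le Cd^{-k|\alpha|/2}.$$

There are at most $D^j$ indices of degree $j$. So the sum over $1\le|\alpha|\le4m$ is $O(d^{-\varepsilon})$. Put $\eta=d^{-\varepsilon/4}$. By Markov's inequality and Cauchy–Schwarz, with probability $1-o(1)$,

$$|E_\omega q-E_{\gamma_D}q|\le\eta\,\|q\|_{L^2(\gamma_D)}\quad\text{whenever }\deg q\le4m. \tag{13}$$

Let $q$ have degree at most $m$, Gaussian mean zero and Gaussian variance one. Gaussian hypercontractivity gives $\|q\|_{L^8(\gamma_D)}\le7^{m/2}$. Applying (13) to $q$, $q^2$ and $q^4$ yields

$$|E_\omega q|\le\eta,\qquad E_\omega q^2\ge\tfrac12,\qquad E_\omega q^4\le C .$$

By Hölder's inequality, $E_\omega|q|\ge(E_\omega q^2)^{3/2}(E_\omega q^4)^{-1/2}\ge c$. Hence $|E_\omega q|\le C\eta\,E_\omega|q|$ for every $q$ of degree at most $m$ with Gaussian mean zero.

The Hahn–Banach theorem in $L^1(\omega)$ gives a function $w$ on $\mathbb S$ with $|w|\le C\eta$ and $E_\omega(wq)=E_\omega q$ for all these $q$. Take $p$ proportional to $1-w$. □

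PROOF OF THEOREM 1.1(ii). Fix $m\ge12a/\varepsilon$. Call $P$ *good* if it satisfies (R1) and admits a density as in Lemma 7.1. This has probability $1-o(1)$. For good $P$, let $p_P$ be the unique such density of least $L^2$ norm. For other $P$, let $p_P=1$. For every $O\in O(D)$, the map $OP$ is good exactly when $P$ is, and $p_{OP}=p_P$.

Fix a good $P$, and let $M_j=Ex^{\otimes j}$. Let $\ell_O$ be the density of $Ox+\sigma g$ with respect to $N(0,\sigma^2I)$. In $L^2(N(0,\sigma^2I))$, the likelihood ratios of the shifts by $x$ and $x'$ have inner product $e^{\langle x,x'\rangle/\sigma^2}$. Expanding the exponential gives

$$\|\ell_O-\ell_I\|^2=\sum_{j\ge0}\frac{|O^{\otimes j}M_j-M_j|^2}{\sigma^{2j}j!}.$$

The terms with $j\le m$ vanish, because Gaussian moments are rotation invariant. Also $|M_j|^2=E\langle x,x'\rangle^j$ for an independent copy $x'$. With $s=|\langle x,x'\rangle|/\sigma^2$, the sum is therefore at most $4E(s^{m+1}e^s)$.

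By (R1) and the lower bound on $\sigma$,

$$s\le d^{-\varepsilon/6}\big(1+d\langle\tau,\tau'\rangle^2\big).$$

Since $p_P\le2$, we have $E\exp(d\langle\tau,\tau'\rangle^2/4)\le4\sqrt2$. Hence $E(s^{m+1}e^s)\le Cd^{-\varepsilon(m+1)/6}$. The laws of the whole sample under $P$ and $OP$ thus differ in total variation by at most

$$Cn\,d^{-\varepsilon(m+1)/12}=o(1),$$

uniformly in $O$.

The law of $P$ is rotation invariant. We may therefore take the true map to be $OP$, with $O$ uniform on $O(D)$ and independent of $P$. At a cost $o(1)$, we may generate the data from $P$ instead, which makes $\hat z$ independent of $O$.

If $|\hat z-Ox|\le1/2$ for some $x\in\mathcal M$, then (R1) gives $|\hat z|\le2$ and $\langle\hat z,Ox\rangle\ge0.4$. Since $\|P\|=O(1)$, the set $\mathcal M$ has a $0.1$-net of size $C^d$. Some point $x'$ of this net must then satisfy $\langle\hat z,Ox'\rangle\ge0.2$. By concentration on the sphere of $\mathbb R^D$, this has probability at most $C^de^{-cD}=o(1)$. □

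## APPENDIX A

### A.1. Random Maps Are Regular

PROOF OF LEMMA 3.1. Fix $u,v\in\mathbb S$ and $1\le t\le D$. The quantity $\langle P(u),P(v)\rangle$ is an average of $D$ independent products of Gaussian variables, with mean $\langle u,v\rangle^k$. By Bernstein's inequality, its error is $O(\sqrt{t/D})$ with probability at least $1-2e^{-t}$.

Now let $k\ge3$ and $x=P(u)$. Decompose each $W_i$ along $u^{\otimes k}$ and its orthogonal complement. This gives

$$P^*x=|x|^2u^{\otimes k}+D^{-1/2}|x|\,W^\perp,$$

where $W^\perp$ is standard Gaussian on that complement and independent of $x$. Put $W=W^\perp+\zeta u^{\otimes k}$ with an independent standard Gaussian $\zeta$, and let $\beta=|x|^2-D^{-1/2}|x|\zeta$. Then

$$v^TZ(x)v=\beta^2\langle u,v\rangle^2+\frac{2\beta|x|}{\sqrt D}\langle u,v\rangle W(v,u,\dots,u)+\frac{|x|^2}{D}\big(|W(v,\cdot)|^2-\nu\big).$$

The Gaussian array $W(v,\cdot)$ has at most $d^{k-1}$ entries and covariance at most the identity. By rotation invariance, its mean squared norm is $\nu$. Gaussian tail bounds and Bernstein's inequality give

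$$|v^TZ(x)v-\langle u,v\rangle^2|\le C\Big(\sqrt{t/D}+\sqrt{d^{k-1}t}\,/D\Big)$$

with probability at least $1-Ce^{-t}$.

With probability $1-o(1)$, all entries of the $W_i$ are at most $d$ in absolute value. Both errors are then $d^C$-Lipschitz in $(u,v)$. Take a net of mesh $d^{-C-1}$ and a union bound with $t=C'd\log d$. Under the respective assumptions on $D$, the errors are uniformly $O(d^{-\varepsilon/2}\sqrt{\log d})$, which is less than $\delta$. □

### A.2. Polynomial Projection

PROOF OF LEMMA 4.3. Let $\eta=d^{-a'}$, where $a'$ is a sufficiently large constant. Consider $y=x+z$ with $x=P(\tau)$ and $|z|\le\eta$.

*Step 1: a contracting iteration.* Define

$$G_y(u)=u+\tfrac1k(I-uu^T)\nabla P(u)^T\big(y-P(u)\big)+\tfrac12(1-|u|^2)\,u .$$

Its second derivatives in $(u,y)$ have bounded operator norms on bounded sets. We have $G_x(\tau)=\tau$ and, by (4),

$$\nabla_uG_x(\tau)=I-\tfrac1kJ^T\nabla P(\tau)-\tau\tau^T=O(\delta).$$

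So $G_y$ has Lipschitz constant $O(\delta)$ on any ball of radius $O(\delta)$ about $\tau$.

Put $u_*=\tau+J^+z$. The linear term of $G_y(u_*)-u_*$ in $z$ is $k^{-1}J^T(z-\Pi z)=0$. Hence $G_y(u_*)=u_*+O(\eta^2)$.

For a vector $v$, put $u^{(0)}=\langle y,P(v)\rangle v$ and $u^{(t+1)}=G_y(u^{(t)})$. If $v=\tau+O(\delta)$, then $u^{(t)}=u_*+O(\eta^2+\delta^t)$. Fix $t$ with $\delta^t\le\eta^2$. Then

$$P(u^{(t)})=x+\Pi z+O(\eta^2),\qquad u^{(t)}u^{(t)T}=\tau\tau^T+O(\eta). \tag{14}$$

*Step 2: removing the sign.* For odd $k$, $u^{(0)}$ is even in $v$, and so is $u^{(t)}$. For even $k$, both $u^{(0)}$ and $G_y$ are odd, so $u^{(t)}$ is odd in $v$. In either case, both left sides of (14) are even polynomials in $v$.

Pair the copies of $v$ in each term in a fixed way. This writes the two left sides as $\Phi(y,vv^T)$ and $\Psi(y,vv^T)$, where $\Phi$ and $\Psi$ are polynomials and $\Psi$ may be taken symmetric. On $\{|y|\le2,\ \|X\|\le2\}$, they are $d^{C_t}$-Lipschitz in the matrix argument $X$.

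*Step 3: a polynomial starting point.* For $a'$ large, (R2) gives $\|Z(y)-\tau\tau^T\|\le2\delta$. So $Z(y)$ has one eigenvalue $1+O(\delta)$, whose unit eigenvector can be chosen within $O(\delta)$ of $\tau$. Its other eigenvalues are $O(\delta)$. For each fixed integer $j$, it follows that

$$Z(y)^j=vv^T+O(\delta^j)\quad\text{for some }v=\tau+O(\delta).$$

Choose $j$ with $d^{C_t}\delta^j\le\eta^2$. This choice affects the constants in (14), but not the exponents. Define

$$f(y)=y-\Phi\big(y,Z(y)^j\big),\qquad H(y)=\Psi\big(y,Z(y)^j\big).$$

These polynomials have bounded degree and polynomially bounded coefficients, and $H$ has the required form. By (14), $H(x)=\tau\tau^T+O(\eta)$ and

$$|f(x+z)-(I-\Pi)z|\le C\eta^2\qquad(|z|\le\eta).$$

Markov's inequality for polynomials says that a polynomial of degree $\ell$ bounded by $M$ on $[-\eta,\eta]$ has derivative at most $\ell^2M/\eta$ there. Applying it along lines through $x$ gives $\|\nabla f(x)-(I-\Pi)\|=O(\eta)$. Passing to Euclidean norms costs at most a factor $\sqrt D$. Taking $a'>a+b$ completes the proof. □

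## REFERENCES

AAMARI, E. and LEVRARD, C. (2019). Nonasymptotic rates for manifold, tangent space and curvature estimation. *The Annals of Statistics* **47** 177–204.

ANONYMOUS. Manifold fitting and projection via quadratic approximation. Manuscript, National University of Singapore. (MFP.)

BANDEIRA, A. S., BLUM-SMITH, B., KILEEL, J., NILES-WEED, J., PERRY, A. and WEIN, A. S. (2023). Estimation under group actions: recovering orbits from invariants. *Applied and Computational Harmonic Analysis* **66** 236–319.

BEN AROUS, G., HUANG, D. Z. and HUANG, J. (2023). Long random matrices and tensor unfolding. *The Annals of Applied Probability* **33**.

CHEN, S., LI, J., LI, Y. and ZHANG, A. R. (2022). Learning polynomial transformations. *arXiv:2204.04209*.

DIAKONIKOLAS, I., KANE, D. M., PITTAS, T. and ZARIFIS, N. (2021). The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. In *Conference on Learning Theory*.

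FEFFERMAN, C., IVANOV, S., KURYLEV, Y., LASSAS, M. and NARAYANAN, H. (2018). Fitting a putative manifold to noisy data. In *Conference on Learning Theory* 688–720.

FEFFERMAN, C., IVANOV, S., LASSAS, M. and NARAYANAN, H. (2023). Fitting a manifold to data in the presence of large noise. *arXiv:2312.10598*.

GENOVESE, C. R., PERONE-PACIFICO, M., VERDINELLI, I. and WASSERMAN, L. (2012). Manifold estimation and singular deconvolution under Hausdorff loss. *The Annals of Statistics* **40** 941–963.

GONZÁLEZ-SANZ, A., MORDANT, G., SAMPERIO, Á. and SEN, B. (2025). Estimation of algebraic sets: extending PCA beyond linearity. Preprint.

LI, R. and YAO, Z. (2026). Curvature-driven manifold fitting under unbounded isotropic noise. *arXiv:2601.10133*.

LI, Y., MEKA, R., PANIGRAHY, R. and SHAH, K. (2023). Simple mechanisms for representing, indexing and manipulating concepts. *arXiv:2310.12143*.

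LIVNI, R., LEHAVI, D., SCHEIN, S., NACHLIELI, H., SHALEV-SHWARTZ, S. and GLOBERSON, A. (2013). Vanishing component analysis. In *International Conference on Machine Learning*.

LO, P. and KHOO, Y. (2024). Method of moments for estimation of noisy curves. *arXiv:2410.23220*.

RICHARD, E. and MONTANARI, A. (2014). A statistical model for tensor PCA. In *Advances in Neural Information Processing Systems* **27**.

SOH, Y. S. and CHANDRASEKARAN, V. (2019). Learning semidefinite regularizers. *Foundations of Computational Mathematics* **19** 375–434.

ZHAI, Z., CHEN, H. and SUN, Q. (2023). Quadratic matrix factorization with applications to manifold learning. *arXiv:2301.12965*.
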